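# From Variance to Entropy: The Worst-Case Regret of Thompson Sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the worst-case regret of Thompson sampling for $K$-armed bandits with rewards in $[0,1]$. The analysis covers the classical Beta–Bernoulli algorithm and the non-parametric version of Riou and Honda (2020). Let $V$ be the sum of the variances of the arms and $H$ the entropy of the normalized variances. Over $T$ rounds, the worst-case regret is $(1+o(1))\sqrt{2TVH}$ when $H$ grows and $T$ is large enough. In particular, over all bounded or all Bernoulli rewards it is $(1+o(1))\sqrt{KT\log(K)/2}$. We then remove the entropy by sampling each posterior with a probability that grows with the empirical variance of the arm. The resulting algorithm needs neither the horizon nor the variances. To the best of our knowledge, it is the first to attain the optimal order $\sqrt{TV}$ *with no logarithmic factor in the leading term*. It is also minimax optimal and asymptotically optimal for bounded rewards. The proofs rest on an anti-concentration inequality for Dirichlet averages that needs a single pseudo-observation and loses no power of the sample size.

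## 1 Introduction

In a stochastic bandit problem, an agent repeatedly chooses one of $K$ arms and receives a reward from the unknown distribution of that arm. We assume only that the rewards lie in $[0,1]$. The regret after $T$ rounds is the expected shortfall with respect to the best arm.

There are three standard benchmarks. On a fixed instance, the best coefficient of $\log T$ is given by Burnetas and Katehakis (1996). Over all instances, the best order is $\sqrt{KT}$ (Auer et al., 2002). Over instances whose variances sum to at most $V$, the natural target is $\sqrt{TV}$, which can be much smaller.

One line of work pursues these benchmarks with confidence bounds. MOSS (Audibert and Bubeck, 2009) meets the second, and KL-UCB-switch (Garivier et al., 2022) meets the first two. UCB-V (Audibert et al., 2009) adapts to the variances, with a leading term $\sqrt{TV\log T}$. An algorithm designed for adversarial bandits improves this to $\sqrt{TV\log K}$ (Bubeck et al., 2018).

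A second line of work follows Thompson (1933) and plays the arm with the largest posterior sample. For Bernoulli rewards this rule is asymptotically optimal (Kaufmann et al., 2012; Agrawal and Goyal, 2017). Its worst-case regret was bounded by $O(\sqrt{KT\log T})$ (Agrawal and Goyal, 2017) and then by $O(\sqrt{KT\log K})$ (Jin et al., 2023). For general bounded rewards, Riou and Honda (2020) introduced non-parametric Thompson sampling (NPTS), which samples a Dirichlet average of the observed rewards and one pseudo-reward. They proved that it is asymptotically optimal. We know of no worst-case bound of the right order for NPTS, and of no sharp constant for either algorithm.

We resolve both questions. The worst-case regret is governed by the total variance and by the *entropy* of its distribution among the arms. The entropy is the price of drawing $K$ samples in every round, and it disappears once the draws are allocated according to the variances.

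Our main contributions are the following.

- We prove matching upper and lower bounds $\sqrt{2TVH}$ for NPTS and for Beta–Bernoulli Thompson sampling (Theorems 3.1 and 3.2).
- We prove an anti-concentration inequality for Dirichlet averages whose prefactor does not depend on the sample size (Theorem 3.4).
- We propose Var-TS, an anytime algorithm that meets all three benchmarks, the third up to an additive term $K\log^4T$ (Theorem 4.1).

| Algorithm | Leading term of the regret bound | Proved asymptotically optimal for all bounded rewards |
|---|---|---|
| UCB-V (Audibert et al., 2009) | $O(\sqrt{TV\log T})$ | no |
| Bubeck et al. (2018) | $O(\sqrt{TV\log K})$ | no |
| KL-UCB-switch (Garivier et al., 2022) | $O(\sqrt{KT})$ | yes |
| **NPTS (this paper)** | $(1+o(1))\sqrt{2TVH}$, tight | yes (Riou and Honda, 2020) |
| **Var-TS (this paper)** | $O(\sqrt{TV})$ | yes |
| Lower bound, any algorithm | $\Omega(\sqrt{TV})$ | |

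*Table 1: Gap-free regret bounds. We always have $V\le K/4$ and $H\le\log K$.*

## 2 Setting

**Learning problem.** There are $K\ge2$ arms. Arm $a$ has a distribution $\nu_a$ on $[0,1]$ with mean $\mu_a$ and variance $\sigma_a^2$. Its $n$-th pull returns $X_{a,n}\sim\nu_a$. These variables are independent, and we call their collection the *reward table*. The arm played in round $t$ is $A_t$, and $N_a(t)$ counts the pulls of $a$ in the first $t$ rounds.

**Regret.** Fix an optimal arm $\star$ and let $\Delta_a=\mu_\star-\mu_a$. The regret is $R_T=\sum_a\Delta_a\,\mathbb E N_a(T)$.

**Variance profiles.** For $v\in(0,1/4]^K$, let $\mathcal M(v)$ be the set of instances with $\sigma_a^2\le v_a$ for all $a$. Define
$$V=\sum_av_a,\qquad \pi_a=\frac{v_a}{V},\qquad H=\sum_a\pi_a\log\frac1{\pi_a}.$$
The agent does not know $v$.

**Additional notation.** We write $L=\log(e+T)$ and $\log_+=\max(\log,0)$. The letter $C$ denotes an absolute constant that may change between occurrences. For $u<1$, let $\mathcal K_{\inf}(\nu,u)$ be the infimum of $\mathrm{KL}(\nu,\nu')$ over laws $\nu'$ on $[0,1]$ with mean at least $u$. Honda and Takemura (2010) show that
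$$\mathcal K_{\inf}(\nu,u)=\sup_{0\le\lambda<1/(1-u)}\mathbb E_{X\sim\nu}\log\big(1-\lambda(X-u)\big).\tag{1}$$

## 3 Algorithm

Fix a list of pseudo-rewards, either $(1)$ or $(1,0)$, which we call the prior. After $n$ pulls, the list of arm $a$ consists of the prior and $X_{a,1},\dots,X_{a,n}$. Let $\bar\theta_{a,n}$ be the arithmetic mean of this list. Let $\theta_{a,n}$ be its average with random $\mathrm{Dir}(1,\dots,1)$ weights, as in the Bayesian bootstrap (Rubin, 1981). We analyze the following template.

> **Algorithm 1.** In round $t=1,2,\dots$:
> 1. Choose sampling probabilities $\rho_{a,t}\in(0,1]$ from the past observations.
> 2. Independently for each arm $a$, with $n=N_a(t-1)$, set the index $I_{a,t}$ to a fresh draw of $\theta_{a,n}$ with probability $\rho_{a,t}$, and to $\bar\theta_{a,n}$ otherwise.
> 3. Play $A_t\in\arg\max_aI_{a,t}$.

*Thompson sampling* (TS) is the case $\rho_{a,t}\equiv1$. With the prior $(1)$ it is NPTS. With the prior $(1,0)$ and Bernoulli rewards it is the classical algorithm with a uniform prior on each mean. All our results hold for both priors.

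### 3.1 Analysis

The following theorems are proved in Appendix A, with a sketch in Section 3.2.

**Theorem 3.1 (Upper bound).** *For every instance in $\mathcal M(v)$, every $T\ge1$ and every $\eta\in(0,1/2]$, TS satisfies*
$$R_T\le(1+2\eta)\sqrt{2TV}\,\big(\sqrt H+4\big)+\frac C\eta\big(\sigma_\star\sqrt T+L^4\big)+CKL.$$

**Theorem 3.2 (Lower bound).** *For every $\gamma\in(0,1)$ there is a constant $c_\gamma$ with the following property. If $H\ge c_\gamma$ and $T\ge c_\gamma\max\{VH/\min_av_a,\ 1/V\}$, then on some instance in $\mathcal M(v)$, TS satisfies*
$$R_T\ge(1-\gamma)\sqrt{2TVH}.$$
*If all $v_a=1/4$, the instance is Bernoulli.*

Thus $\sup_{\mathcal M(v)}R_T\sim\sqrt{2TVH}$ whenever $H\to\infty$, $T\min_av_a/(VH)\to\infty$ and $KL+L^4=o(\sqrt{TVH})$. Taking all $v_a=1/4$ gives the following.

**Corollary 3.3.** *If $K\to\infty$ and $T/(K\log K)\to\infty$, the worst-case regret of TS, over all bounded instances or over all Bernoulli instances, is*
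$$(1+o(1))\sqrt{KT\log(K)/2}.$$

**Comparison with earlier bounds.** Agrawal and Goyal (2017) prove matching bounds of order $\sqrt{KT\log K}$ for a version that samples from Gaussian distributions with prescribed variances. Jin et al. (2023) treat certain one-parameter exponential families. Neither result gives the constant or the dependence on the variance profile. For an arbitrary profile, Theorem 3.1 with $\eta=1/2$ has leading term $O(\sqrt{TV(1+H)})$. This improves on $\sqrt{TV\log K}$ when a few arms carry nearly all of the variance.

### 3.2 Proof sketch

**Step 1. Dirichlet boundary crossing.** Let $\varphi(k)=31e^k\sqrt{1+k}$.

**Theorem 3.4.** *Let $x_1,\dots,x_n\in[0,1]$ have empirical law $\hat\nu$, let $u\in(0,1)$, and let $D\sim\mathrm{Dir}(1,\dots,1)$ have $n+1$ coordinates. Then*
$$\mathbb P\Big(D_0+\sum_{i=1}^nD_ix_i>u\Big)\ge\frac1{\varphi\big(n\mathcal K_{\inf}(\hat\nu,u)\big)}.$$

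The proof is in Appendix C. The absence of a power of $n$ is essential, because on the hardest instances the exponent is of order $\log K$ while $n$ is of order $T/K$.

**Step 2. Optimism.** Define the optimism deficit
$$\mathcal D_T=\mathbb E\sum_{t\le T}\big(\mu_\star-\max_aI_{a,t}\big)_+.$$
We combine Theorem 3.4 with a deviation inequality for $\mathcal K_{\inf}$ that is also free of powers of $n$. This gives $\mathcal D_T\le C(\sigma_\star\sqrt T+L^4)$, whatever the other arms are.

**Step 3. Overestimation.** Arm $a$ is played with an index above $\mu_a+g$ at most about $(2v_a/g^2)\log(Tg^2/v_a)$ times. At the critical gap, $g^2$ is of order $VH/T$, so the logarithm is roughly $\log(1/\pi_a)$. Summing over the arms produces $VH$.

**Step 4. Tightness.** Give all suboptimal arms a gap just below $\sqrt{2VH/T}$. By Theorem 3.4, arm $a$ keeps producing indices above $\mu_\star$ until it has been pulled about $T\pi_a\log(1/\pi_a)/H$ times. These numbers sum to $T$, so almost the whole horizon is spent on suboptimal arms.

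## 4 Thompson Sampling without the Entropy

In Step 3, the $T$ inside the logarithm is the number of samples drawn for arm $a$. We can therefore remove the entropy by drawing at most one sample per round on average. Step 2 then requires that the optimal arm receive a fraction of these draws comparable to its share of the variance.

In round $t$, let $k=\lfloor N_a(t-1)/2\rfloor$ and $\beta_t=3\log(2t)$. Define
$$\hat v_{a,t}=\frac1{2k}\Big(\sum_{i=1}^k(X_{a,2i}-X_{a,2i-1})^2-\beta_t\Big)_+,\qquad \rho_{a,t}=\frac1{2K}+\frac{\hat v_{a,t}}{2\sum_b\hat v_{b,t}},$$
with the convention $0/0=0$. We call Algorithm 1 with these probabilities Var-TS.

**Theorem 4.1.** *For every instance and every $T\ge1$, Var-TS satisfies*
$$R_T\le C\sqrt{T\textstyle\sum_a\sigma_a^2}+CKL^4\qquad\text{and}\qquad R_T\le C\sqrt{KT}.$$
*If $\mu_\star<1$, it also satisfies*
$$\limsup_{T\to\infty}\frac{R_T}{\log T}\le\sum_{a:\Delta_a>0}\frac{\Delta_a}{\mathcal K_{\inf}(\nu_a,\mu_\star)}.$$

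The last bound matches the lower bound of Burnetas and Katehakis (1996). A standard change of measure shows that the leading term of the first bound cannot be improved, even when the profile is known.

**Proposition 4.2.** *If $T\ge2V/\min_av_a$, every algorithm has $\sup_{\mathcal M(v)}R_T\ge\sqrt{TV}/62$.*

### 4.1 Related work

The idea of replacing most posterior samples by a mean is due to Jin et al. (2022, 2023). They use a common sampling probability and obtain minimax and asymptotic optimality in exponential families. With the common probability $1/K$, our analysis would give the leading term $\sqrt{T(V+K\sigma_\star^2)}$. The variance-dependent probabilities remove the second summand. Qin et al. (2023) obtain a leading term $\sqrt{\mu_\star(1-\mu_\star)KT\log K}$, which adapts to the means but not to the variances.

Lower bounds on Dirichlet tails underlie the analysis of Riou and Honda (2020). Tiapkin et al. (2022) use a saddle-point argument to obtain the exponent $n\mathcal K_{\inf}$ with a prefactor $n^{-3/2}$, given logarithmically many pseudo-observations. Belomestny et al. (2023) obtain Gaussian-type bounds when the pseudo-observations have enough mass. Theorem 3.4 tilts at the same saddle point, but uses log-concavity in place of an expansion. This is why one pseudo-observation suffices.

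Our Step 2 uses the waiting-time argument of Agrawal and Goyal (2017) and a recent inequality of Ming et al. (2026a) and Zhu and Duchi (2026), stated in Appendix B. Relatedly, Vlassis and Thomas (2026) show that the Dirichlet tail probability at the true mean is a valid $p$-value at each fixed sample size.

## 5 Conclusion

The worst-case regret of Thompson sampling is determined by the total variance and its entropy. Allocating the posterior samples according to the empirical variances removes the entropy and preserves asymptotic optimality. Two questions remain open.

**Few arms.** Our constant is sharp as $H\to\infty$. We do not identify the constant for fixed $K$.

**Lower-order terms.** We have not optimized the power of $L$. It would be interesting to reduce the additive term in Theorem 4.1 to $KL$.

# Appendix

## A Regret Proofs

Write $p_{a,n}(u)=\mathbb P(\theta_{a,n}>u\mid\text{table})$. A random set of rounds $\mathcal T\subseteq\{1,\dots,T\}$ is *predictable* if the event $t\in\mathcal T$ is determined by the table and by the randomization used before round $t$. This appendix uses the results of Appendices B and C, which do not depend on it.

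### A.1 Optimism

**Lemma A.1 (Waiting time).** *Fix an arm $a$, a count $n$, a level $u$ and a predictable set $\mathcal T$. Let $s>0$ be a function of the table. Suppose that $\mathbb P(I_{a,t}>u\mid\text{table, past})\ge s$ whenever $t\in\mathcal T$ and $N_a(t-1)=n$. Then, given the table, the expected number of such rounds with $\max_bI_{b,t}\le u$ is at most $(1-s)/s$.*

*Proof.* Call such a round open if the indices of all arms other than $a$ are at most $u$. Given the table and the past, $I_{a,t}$ is independent of those indices. In an open round, the probability of $I_{a,t}\le u$ is therefore at most $(1-s)/s$ times the probability of $I_{a,t}>u$. The latter event forces a pull of $a$, so it occurs in at most one open round. Sum over $t$. ∎

**Lemma A.2.** *Let $r\in(0,1]$, and let $\mathcal T$ be a predictable set on which $\rho_{\star,t}\ge r$. For $\varepsilon\in(0,1]$ put*
$$M(\varepsilon)=\#\{t\in\mathcal T:\max_aI_{a,t}\le\mu_\star-\varepsilon\},\qquad m=\frac{\sigma_\star^2}{\varepsilon^2}+\frac1\varepsilon,\qquad L_r=\log(e+rT).$$

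1. *If $N\ge1$ and $N_\star(t-1)<N$ on $\mathcal T$, then $\mathbb EM(\varepsilon)\le\frac Cr\big[N\log^{3/2}(e+rT/N)+L_r^{5/2}/\varepsilon\big]$.*
2. *In general, $\mathbb EM(\varepsilon)\le\frac Cr\big[m\log^{5/2}(e+rT/m)+L_r^{5/2}/\varepsilon\big]$.*
3. *We have $\int_0^1\mathbb EM(\varepsilon)\,d\varepsilon\le C\big(\sigma_\star\sqrt{T/r}+L_r^4/r\big)$.*
4. *For a fixed instance, $\varepsilon$ and $r$, the quantity $\mathbb EM(\varepsilon)$ is bounded uniformly in $T$.*

The integral in part 3 is exactly the contribution of $\mathcal T$ to $\mathcal D_T$.

*Proof.* Let $u=\mu_\star-\varepsilon$ and $p_n=p_{\star,n}(u)$. We may assume $u\ge0$, since otherwise $M(\varepsilon)=0$. In Lemma A.1 we can always take $s=rp_n$. By (7), we can take $s=p_n$ when $1-p_n<1/e$.

*Part 1.* Let $Z_n=n\mathcal K_{\inf}(\hat\nu_n,\mu_\star)$, where $\hat\nu_n$ is the empirical law of the first $n$ rewards of $\star$. Set $Z_n=0$ if $n=0$ or $\mu_\star=1$. Let $\theta^\circ$ be the Dirichlet average for the prior $(1)$. By Theorem 3.4, $\mathbb P(\theta^\circ\ge\mu_\star\mid\text{table})\ge1/\varphi(Z_n)$. This also holds when $n=0$ or $\mu_\star=1$, because then $\theta^\circ=1$.

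For the prior $(1,0)$, the sample is $(1-W)\theta^\circ\ge\theta^\circ-W$, where $W\sim\mathrm{Beta}(1,n+1)$ is independent of $\theta^\circ$. Since $\mathbb P(W<\varepsilon)=1-(1-\varepsilon)^{n+1}\ge\frac12\min\{1,(n+1)\varepsilon\}$, both priors satisfy
$$\frac1{p_n}\le2\varphi(Z_n)\max\Big\{1,\frac1{(n+1)\varepsilon}\Big\}.\tag{2}$$
Lemma A.1 and the bound $M(\varepsilon)\le T$ give $\mathbb EM(\varepsilon)\le r^{-1}\mathbb E\min\{rT,\sum_{n<N}1/p_n\}$. By (2), this is at most
$$\frac2r\,\mathbb E\min\Big\{rT,\sum_{n<N}\varphi(Z_n)\Big\}+\frac2r\sum_{n+1\le1/\varepsilon}\frac{\mathbb E\min\{rT,\varphi(Z_n)\}}{(n+1)\varepsilon}.$$
If $\varepsilon\ge1/(rT)$, the harmonic sum is at most $CL_r$, and Lemma B.2 proves the claim. Otherwise the claim follows from $M(\varepsilon)\le T\le1/(r\varepsilon)$.

*Part 2.* Let $y_i=X_{\star,i}-u$ and $\lambda=1/(4\varepsilon m)\le1/4$. Then $\mathbb Ey_i=\varepsilon$ and $\mathbb Ey_i^2\le\varepsilon^2m$. Using $(1+z)^{-1}\le1-z+2z^2$ for $|z|\le1/2$, we get
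$$\mathbb E(1+\lambda y_i)^{-1}\le1-\frac1{8m}.\tag{3}$$
Hence $e^{n/(8m)}\prod_{i\le n}(1+\lambda y_i)^{-1}$ is a nonnegative supermartingale. Put $\delta=(e+rT/m)^{-1}$ and $N=8m\log(8/\delta)$. By Ville's inequality and (9), with probability at least $1-\delta$,
$$1-p_n\le\tfrac14e^{-(n-N)/(8m)}\qquad\text{for all }n\ge N.$$
This event depends only on the table. On it, Lemma A.1 with $s=p_n$ bounds the contribution of the counts $n\ge N$ by $Cm$. Its complement contributes at most $T\delta\le m/r$. Part 1 handles the counts $n<N$, since $m\le N\le Cm\log(e+rT/m)$.

*Part 3.* For $\varepsilon\le\sigma_\star/\sqrt{rT}+1/(rT)$, use $M(\varepsilon)\le T$. For larger $\varepsilon$, use part 2 together with
$$m\log^{5/2}\Big(e+\frac{rT}m\Big)\le\frac{\sigma_\star^2}{\varepsilon^2}\log^{5/2}\Big(e+\frac{rT\varepsilon^2}{\sigma_\star^2}\Big)+\frac{L_r^{5/2}}\varepsilon,$$
where the first term is absent if $\sigma_\star=0$. Over this range the two terms integrate to at most $C\sigma_\star\sqrt{rT}$ and $L_r^{7/2}$, respectively.

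*Part 4.* Our two choices of $s$ show that $\mathbb EM(\varepsilon)\le(e/r)\sum_n\mathbb E[(1-p_n)/p_n]$. The map $\mathcal K_{\inf}(\hat\nu_n,\cdot)$ is convex and vanishes at $0$, so
$$n\mathcal K_{\inf}(\hat\nu_n,\mu_\star-\varepsilon/2)\le(1-\varepsilon/2)Z_n.$$
Both sides are zero if $\mu_\star=1$. Repeating the proof of (2) at the level $\mu_\star-\varepsilon/2$ gives $1/p_n\le(4/\varepsilon)\varphi((1-\varepsilon/2)Z_n)$. By (6), $1/p_n$ is then bounded in $L^{1+\varepsilon/2}$, uniformly in $n$. Also, (3) and (9) give $\mathbb E(1-p_n)\le2e^{-n/(8m)}$. Hölder's inequality shows that the series converges. ∎

### A.2 Overestimation

For $g>0$ define
$$U_a(g)=\#\{t\le T:A_t=a,\ I_{a,t}>\mu_a+g\},\qquad \Pi_a=\mathbb E\sum_{t\le T}\rho_{a,t}.$$

**Lemma A.3.** *If $\sigma_a^2\le v_a$ and $m=2v_a/g^2+4/g$, then $\mathbb EU_a(g)\le m\big(\log_+(\Pi_a/m)+8\big)$.*

*Proof.* Let $u=\mu_a+g$. We may assume $u<1$, since otherwise $U_a(g)=0$. Take any $\lambda\in(0,1/(1-u))$ for which $\xi_i=\log(1-\lambda(X_{a,i}-u))$ has mean $d>0$. Put $S_n=\sum_{i\le n}\xi_i$. For $q\in(0,1/3]$ let
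$$b=\log(1/q)-\log(1-\lambda(1-u)).$$
If $S_n\ge b$, then $p_{a,n}(u)\le q$ by (8), and so $\bar\theta_{a,n}\le u$ by (7). At such a count, the index exceeds $u$ with probability at most $q\rho_{a,t}$. Every other count accounts for at most one pull.

By Wald's identity, the first time at which $S_n\ge b$ has mean at most $(b+\log(1+\lambda))/d$. By the strong Markov property, the expected number of later counts with $S_n<b$ is at most $\sum_{n\ge1}\mathbb P(S_n<0)$. Therefore
$$\mathbb EU_a(g)\le q\Pi_a+\frac{b+\log(1+\lambda)}d+\sum_{n\ge1}\mathbb P(S_n<0).\tag{4}$$

Now take $w=v_a+2g$ and $\lambda=g/w\le1/2$, so that $m=2w/g^2$ and $\mathbb E(X_{a,1}-u)^2\le v_a+g=w(1-\lambda)$. For $|z|\le\lambda$, the power series give
$$\log(1-z)\ge-z-\frac{z^2}{2(1-\lambda)},\qquad(1-z)^{-1/2}\le1+\frac z2+\frac{3z^2}{8(1-\lambda)}.$$
It follows that
$$d\ge\lambda g-\frac{\lambda^2w}2=\frac1m,\qquad\mathbb Ee^{-\xi_1/2}\le1-\frac{\lambda g}2+\frac{3\lambda^2w}8=1-\frac1{4m}.$$
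By Markov's inequality, the series in (4) is at most $4m$. Moreover $b+\log(1+\lambda)\le\log(3/q)$. The choice $q=\min\{1/3,m/\Pi_a\}$ completes the proof. ∎

### A.3 Proof of Theorem 3.1

**Proposition A.4.** *Let $H_\rho=\sum_a\pi_a\log_+\big(\Pi_a/(T\pi_a)\big)$. For every instance in $\mathcal M(v)$ and every $\eta\in(0,1/2]$, Algorithm 1 satisfies*
$$R_T\le(1+2\eta)\sqrt{2TV}\big(\sqrt{H_\rho}+4\big)+\frac{\mathcal D_T}\eta+8\sum_a(\log_+\Pi_a+8).$$

*Proof.* Put $g_a=(1-\eta)\Delta_a$ and
$$B=(\sqrt{H_\rho}+4)^2,\qquad g_0=\sqrt{\frac{VB}{2T}},\qquad\Delta_0=\frac{g_0}{1-\eta}.$$
When a suboptimal arm $a$ is played, either $I_{a,t}>\mu_a+g_a$ or $\Delta_a\le(\mu_\star-\max_bI_{b,t})/\eta$. Hence
$$R_T\le T\Delta_0+\sum_{a:\Delta_a>\Delta_0}(\Delta_a-\Delta_0)\,\mathbb EU_a(g_a)+\frac{\mathcal D_T}\eta.\tag{5}$$
By Lemma A.3,
$$\mathbb EU_a(g_a)\le\frac{2v_a}{g_a^2}\Big(\log_+\frac{\Pi_ag_a^2}{2v_a}+8\Big)+\frac4{g_a}(\log_+\Pi_a+8).$$
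Since $\Delta_a\le2g_a$, the second summand produces the last term of the proposition.

For the first summand, write $x=g_a/g_0>1$. We have $(x-1)/x^2\le1/4$ and $2(x-1)\log(x)/x^2\le2/e<3/4$. Thus
$$(g_a-g_0)\frac{2v_a}{g_a^2}\Big(\log_+\frac{\Pi_ag_a^2}{2v_a}+8\Big)\le\frac{v_a}{2g_0}\Big(\log_+\frac{\Pi_a}{T\pi_a}+\log\frac B4+11\Big).$$
Because $\log(B/4)\le2+\sqrt{H_\rho}$, the right side sums over $a$ to at most $VB/(2g_0)=Tg_0$. Together with $T\Delta_0$, these terms contribute at most $2Tg_0/(1-\eta)\le(1+2\eta)\sqrt{2TVB}$ to (5). ∎

For TS we have $\Pi_a=T$ and $H_\rho=H$. Part 3 of Lemma A.2 with $r=1$ bounds $\mathcal D_T$, and Theorem 3.1 follows. ∎

### A.4 Proof of Theorem 3.2

**The instance.** Fix $c\in(0,1/10]$ with $(1-4c)^{3/2}/(1+c)\ge1-\gamma$. We take $c_\gamma$ large in terms of $c$, and write $C_c$ for constants depending only on $c$. Let arm $1$ have the smallest $v_a$, and set
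$$g=\sqrt{(1-4c)\frac{2VH}T},\qquad\Delta=\frac g{1+c},\qquad u=\frac12+g.$$
The condition on $T$ ensures $g^2\le cv_a$ for all $a$. In particular $u\le3/4$.

Let $\nu_a$ be supported on the two points $1/2\pm\sqrt{v_a}$, with mean $1/2+\Delta$ for $a=1$ and mean $1/2$ otherwise. This instance belongs to $\mathcal M(v)$. Define
$$\ell_a=\log(1/\pi_a),\qquad n_a=T\pi_a\ell_a/H.$$
Then $\sum_an_a=T$ and $n_1\le T/(eH)\le cT$.

**Each suboptimal arm remains plausible.** Fix $a\ge2$. Let $Y_n$ be the sum of the signs of $X_{a,i}-1/2$ over $i\le n$, which is a simple random walk. For $x\ge1$, let $G_a$ be the event
$$Y_n^2\le n\big(x+\tfrac14\log(n_a/n)\big)\qquad\text{for all }1\le n\le n_a.$$
Hoeffding's maximal inequality on the ranges $(n_a2^{-j-1},n_a2^{-j}]$ gives $\mathbb P(G_a^c)\le2e^{-x/4}\sum_{j\ge0}2^{-j/16}$. Choose $x=x(c)$ so that this is at most $c$. On $G_a$ we also have $Y_n^2\le n_ax$, since the displayed bound is increasing in $n$.

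Let $\kappa=g/\sqrt{v_a}$, so that $\kappa^2\le c$ and $n_a\kappa^2/2=(1-4c)\ell_a$. The law $\nu'$ with masses $(1\pm\kappa)/2$ on the support of $\nu_a$ has mean $u$. Let $\hat\nu_n$ be the empirical law of the first $n$ rewards of arm $a$. Bounding $\mathrm{KL}(\hat\nu_n,\nu_a)$ by the $\chi^2$ divergence $(Y_n/n)^2$, we obtain
$$n\mathcal K_{\inf}(\hat\nu_n,u)\le n\mathrm{KL}(\hat\nu_n,\nu')\le\frac{Y_n^2}n-\frac n2\log(1-\kappa^2)+|Y_n|\operatorname{artanh}\kappa.$$
For $n\le n_a$, the middle term is at most $(1-4c)\ell_a/(1-c)\le(1-3c)\ell_a$. On $G_a$, the last term is at most $2\kappa\sqrt{n_ax}\le2\sqrt{2\ell_ax}\le c\ell_a+2x/c$. Hence
$$n\mathcal K_{\inf}(\hat\nu_n,u)\le(1-2c)\ell_a+\frac{3x}c+\frac14\log\frac{n_a}n.$$

For the prior $(1,0)$, treat the pseudo-reward $0$ as one more observation. By (1), this raises the exponent by at most $\log\frac1{1-u}\le\log4$. Theorem 3.4 and the bound $\varphi(k)\le C_ce^{(1+c)k}$ now give, on $G_a$,
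$$\frac1{p_{a,n}(u)}\le C_c\,\pi_a^{c-1}\sqrt{n_a/n}\qquad(1\le n\le n_a).$$
Also $p_{a,0}(u)\ge1/4$. Since $\pi_a^c\ell_a\le1/(ec)$ and $T\ge H$, we conclude that on $G_a$,
$$\sum_{0\le n<n_a}\frac1{p_{a,n}(u)}\le4+C_c\,\pi_a^{c-1}n_a\le C_c\frac TH.$$

**Counting the pulls.** Let $O$ be the number of rounds in which all indices are at most $u$. Let $F_a=\{O\ge cT,\ N_a(T)<n_a\}$. On $F_a$, all these rounds occur at counts $n<n_a$ of arm $a$. By Lemma A.1 and Markov's inequality,
$$\mathbb P(F_a)\le c+\frac{C_c}{cH}\le2c.$$

Note that $u=\mu_1+c\Delta$. If $O<cT$, then $N_1(T)\le cT+U_1(c\Delta)$. If $O\ge cT$, then $N_a(T)\ge n_a$ for every $a\ge2$ for which $F_a$ fails. In both cases,
$$\sum_{a\ge2}N_a(T)\ge(1-c)T-U_1(c\Delta)-\sum_{a\ge2}n_a\mathbf 1_{F_a}.$$
Since $\Delta^2\ge VH/(2T)$, the parameter $m$ of Lemma A.3 for $U_1(c\Delta)$ satisfies
$$\frac mT\le\frac4{c^2H}+\frac6{c\sqrt{TVH}}.$$
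This tends to zero as $c_\gamma$ grows, so we can ensure $\mathbb EU_1(c\Delta)\le cT$. Taking expectations gives $R_T\ge(1-4c)T\Delta\ge(1-\gamma)\sqrt{2TVH}$. ∎

### A.5 Proof of Theorem 4.1

In this proof $V=\sum_a\sigma_a^2$. Since $\sum_a\rho_{a,t}\le1$, we have $\sum_a\Pi_a\le T$. The inequality $\log_+x\le x/e$ gives $H_\rho\le1/e$ for every profile. Jensen's inequality gives $\sum_a\log_+\Pi_a\le K\log(1+T/K)$. Proposition A.4 with $\eta=1/2$ and $v_a\downarrow\sigma_a^2$ yields
$$R_T\le C\sqrt{TV}+2\mathcal D_T+CK\log(e+T/K).$$

**Minimax bound.** Part 3 of Lemma A.2 with $r=1/(2K)$ gives
$$\mathcal D_T\le C\sigma_\star\sqrt{KT}+CK\log^4(e+T/K).$$
Thus $R_T\le C\sqrt{KT}$ for $T\ge K$. For $T<K$ we have $R_T\le T\le\sqrt{KT}$. The same display proves the variance bound when $\sigma_\star=0$.

**Variance bound.** Assume $\sigma_\star>0$. A sum $Q$ of independent $[0,1]$ variables satisfies $\mathbb Ee^Q\le e^{2\mathbb EQ}$ and $\mathbb Ee^{-Q}\le e^{-\mathbb EQ/2}$. Hence $\mathbb EQ/2-\beta\le Q\le2\mathbb EQ+\beta$ with probability at least $1-2e^{-\beta}$.

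Call round $t$ *regular* if these inequalities hold with $\beta=\beta_t$ for the sum of the first $k$ squared differences of every arm, for every $k\le t$. Regularity depends only on the table. The expected number of irregular rounds is at most $\sum_t2Kte^{-\beta_t}\le K$, and each contributes at most $1$ to the deficit. In a regular round, $\hat v_{a,t}\le2\sigma_a^2$ for all $a$. Moreover, if $k=\lfloor N_\star(t-1)/2\rfloor\ge1$, then $\hat v_{\star,t}\ge\sigma_\star^2/2-\beta_t/k$.

Let $N=8\beta_T/\sigma_\star^2+2$. In regular rounds with $N_\star(t-1)\ge N$ we have $\hat v_{\star,t}\ge\sigma_\star^2/4$, and therefore
$$\rho_{\star,t}\ge\max\Big\{\frac1{2K},\frac{\sigma_\star^2}{16V}\Big\}.$$
By part 3 of Lemma A.2, these rounds contribute at most $C(\sqrt{TV}+KL^4)$ to $\mathcal D_T$.

For the rounds with $N_\star(t-1)<N$, parts 1 and 2 with $r=1/(2K)$ give
$$\mathbb EM(\varepsilon)\le CKL^{5/2}\Big(\min\Big\{N,\frac{\sigma_\star^2}{\varepsilon^2}\Big\}+\frac1\varepsilon\Big).$$
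The minimum integrates to at most $2\sigma_\star\sqrt N\le C\sqrt L$. Using $M(\varepsilon)\le T$ for $\varepsilon\le1/T$, these rounds contribute at most $CKL^4$. This proves the variance bound.

**Asymptotic bound.** Fix a suboptimal arm $a$. Take $\lambda\in(0,1/(1-\mu_\star))$ such that $d_0=\mathbb E\log(1-\lambda(X_{a,1}-\mu_\star))>0$. For small $\varepsilon>0$, this $\lambda$ is admissible in (4) at the level $u=\mu_\star-\varepsilon$. The corresponding drift $d_\varepsilon$ tends to $d_0$ as $\varepsilon\to0$. The increments are bounded, so the series in (4) converges by Hoeffding's inequality.

With $\mathcal T$ the set of all rounds, $N_a(T)\le M(\varepsilon)+U_a(\Delta_a-\varepsilon)$. Part 4 of Lemma A.2 and (4) with $q=1/(3T)$ give $\mathbb EN_a(T)\le\log(T)/d_\varepsilon+O(1)$. Divide by $\log T$, let $T\to\infty$ and then $\varepsilon\to0$, and optimize over $\lambda$ using (1). ∎

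### A.6 Proof of Proposition 4.2

Let arm $1$ have the smallest $v_a$. Put $V'=V-v_1\ge V/2$ and $\Delta=\frac12\sqrt{V'/T}$. In a first instance, arm $1$ is constant at $1/2+\Delta$, and each other arm is uniform on $\{1/2\pm\sqrt{v_a}\}$. Some $a\ge2$ has $\mathbb EN_a(T)\le Tv_a/V'$.

In a second instance, raise the mean of this arm to $1/2+2\Delta$ without changing its support. With $\kappa^2=4\Delta^2/v_a\le1/2$, the divergence per pull is $-\frac12\log(1-\kappa^2)\le\kappa^2$. The divergence between the two laws of the history is therefore at most $1$. The Bretagnolle–Huber inequality, applied to the event $\{N_1(T)\le T/2\}$, shows that the two regrets sum to at least $T\Delta/(4e)$. One of them is thus at least $\sqrt{TV}/62$. ∎

## B Deviation Inequalities

**Theorem B.1** (Ming et al., 2026a; Zhu and Duchi, 2026; see also Ming et al., 2026b, Section 2). *If $Y_1,\dots,Y_n$ are independent and nonnegative with means at most $1$, then for all $w>0$,*
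$$\mathbb P\Big(\sup_{0\le\lambda\le1}\prod_{i=1}^n(1-\lambda+\lambda Y_i)\ge w\Big)\le\frac1w.$$

Let $X_1,X_2,\dots$ be i.i.d. on $[0,1]$ with mean $\mu<1$. Put $Z_n=n\mathcal K_{\inf}(\hat\nu_n,\mu)$ and $Z_0=0$. Taking $Y_i=(1-X_i)/(1-\mu)$ and using (1), we obtain
$$\mathbb P(Z_n\ge t)\le e^{-t}.\tag{6}$$

**Lemma B.2.** *For all $B>0$, $n\ge0$ and $N\ge1$,*
$$\mathbb E\min\{B,\varphi(Z_n)\}\le C\log^{3/2}(e+B),\qquad\mathbb E\min\Big\{B,\sum_{0\le n<N}\varphi(Z_n)\Big\}\le CN\log^{3/2}\Big(e+\frac BN\Big).$$

*Proof.* For $t\ge1$, (6) gives
$$\mathbb E\varphi(\min\{Z_n,t\})\le\varphi(0)+\int_0^t\varphi'(z)e^{-z}\,dz\le Ct^{3/2}.$$
The choice $t=\log(e+B)$ proves the first claim, since then $\varphi(t)\ge B$.

For the second claim we use the reverse-martingale method of Manole and Ramdas (2023). By (1), $Z_n/n$ is a supremum of empirical averages, so it is a reverse submartingale. For an integer $j\ge1$ and $z\ge1$, apply Doob's inequality to $(jZ_n/n-z+1)_+$. With (6), this gives
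$$\mathbb P(\exists n\ge j:\ jZ_n/n\ge z)\le\mathbb E(Z_j-z+1)_+\le e^{1-z}.$$
The bound $e^{1-z}$ holds trivially for $z<1$.

Let $J\ge1$ be an integer and $t\ge1$. Split $[J,2J)$ into $\lceil t\rceil$ intervals of equal length. If $j$ is the first integer of an interval and $n$ lies in the same interval, then $n\le j(1+1/t)$. So $Z_n\ge t$ implies $jZ_n/n\ge t-1$. A union bound yields
$$\mathbb P\big(\max_{J\le n<2J}Z_n\ge t\big)\le2te^{2-t}.$$
With $t=\log(e+B/J)$, it follows that
$$\mathbb E\min\Big\{B,\sum_{J\le n<2J}\varphi(Z_n)\Big\}\le CJt^{3/2}+2Bte^{2-t}\le CJt^{3/2}.$$
Sum over the powers of two $J\le N$, using $t\le\log(e+B/N)+\log(N/J)$, and add $\varphi(0)$ for $n=0$. ∎

## C Dirichlet Boundary Crossing

We use three facts about a centered random variable $Z$ with log-concave density $f$ and variance $s^2$. We have $\mathbb P(Z>0)\ge1/e$ and $f(0)\ge1/(8s)$ (Lovász and Vempala, 2007, Section 5). Also, the hazard rate of $Z$ is nondecreasing, because its survival function is log-concave.

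The variable $\theta_{a,n}$ is a linear image of the uniform law on a simplex, so it is log-concave or constant. It therefore puts mass at least $1/e$ on each closed half-line starting at its mean. Consequently,
$$p_{a,n}(u)<1/e\ \Rightarrow\ \bar\theta_{a,n}\le u,\qquad1-p_{a,n}(u)<1/e\ \Rightarrow\ \bar\theta_{a,n}>u.\tag{7}$$

Uniform Dirichlet weights are normalized i.i.d. standard exponentials $E_i$. The Dirichlet average of a list $(x_i)$ thus exceeds $u$ exactly when $\sum_iE_i(x_i-u)>0$. For $u\in[0,1)$, Chernoff's method gives
$$p_{a,n}(u)\le\frac1{1-\lambda(1-u)}\prod_{i\le n}\frac1{1-\lambda(X_{a,i}-u)}\qquad\Big(0\le\lambda<\frac1{1-u}\Big),\tag{8}$$
$$1-p_{a,n}(u)\le2\prod_{i\le n}\frac1{1+\lambda(X_{a,i}-u)}\qquad\Big(0\le\lambda\le\frac12\Big).\tag{9}$$
The pseudo-reward $0$, if present, contributes a factor of at most $1$ in (8) and at most $2$ in (9). The pseudo-reward $1$ contributes a factor of at most $1$ in (9).

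### C.1 Proof of Theorem 3.4

Put $k=n\mathcal K_{\inf}(\hat\nu,u)$, $y_0=1-u$ and $y_i=x_i-u\le y_0$. We must bound $\mathbb P(S>0)$ from below, where $S=\sum_{i=0}^ny_iE_i$ has a log-concave density. If $\mathbb ES\ge0$, this probability is at least $1/e$ and we are done.

Assume $\mathbb ES<0$. The concave function $\psi(\lambda)=\sum_{i=0}^n\log(1-\lambda y_i)$ has positive derivative at $0$ and tends to $-\infty$ as $\lambda\uparrow1/y_0$. It therefore has an interior maximizer $\lambda$. Set
$$w_i=\frac{\lambda y_i}{1-\lambda y_i}.$$
Then $w_0>0$, $-1<w_i\le w_0$ and $\sum_iw_i=0$. Under the measure tilted by $e^{\lambda S}$, the variable $\lambda S$ has the law of $Z=\sum_iw_iE_i$. Hence
$$\mathbb P(S>0)=e^{-\psi(\lambda)}\,\mathbb E\big[e^{-Z}\mathbf 1_{Z>0}\big].$$

The variable $Z$ is centered and log-concave, with variance $s^2=\sum_iw_i^2$. Its hazard rate on $[0,\infty)$ is at least $1/(8s)$. Given $Z>0$, it is therefore stochastically smaller than an exponential variable of mean $8s$. This gives
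$$\mathbb E\big[e^{-Z}\mathbf 1_{Z>0}\big]\ge\frac1{e(1+8s)}.$$

It remains to control $s$. Since $1-\lambda y_i=1/(1+w_i)$ and $\sum_iw_i=0$,
$$\psi(\lambda)=\sum_i\big(w_i-\log(1+w_i)\big)=\sum_i\int_0^{w_i}\frac z{1+z}\,dz\ge\frac{s^2}{2(1+w_0)}.$$
On the other hand, separating the term $i=0$ and using (1) gives $\psi(\lambda)\le k-\log(1+w_0)$. In particular $s^2\le2(1+w_0)k$. The factor $1+w_0$ supplied by the pseudo-observation absorbs the one in the variance:
$$\mathbb P(S>0)\ge\frac{(1+w_0)\,e^{-k}}{e\big(1+8\sqrt{2(1+w_0)k}\big)}\ge\frac{e^{-k}}{e\big(1+8\sqrt{2k}\big)}\ge\frac{e^{-k}}{31\sqrt{1+k}}.$$
The last step uses the Cauchy–Schwarz inequality and $e\sqrt{129}<31$. ∎
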